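# Asymptotic Normality of Wide Neural Network Sieve Estimators Depends on the Shape of the Covariate Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over sigmoid networks with one hidden layer, with an $\ell_1$ bound $V_n$ on the output weights and the intercept, is a standard sieve estimator. Shen, Jiang, Sakhanenko and Lu (2019) proved a central limit theorem for its average fitted value, under two approximation conditions that are hard to check. We study when this theorem holds for wide networks, which have at least $n$ hidden units and a sufficiently large bound on the hidden weights.

Let the covariates have a density bounded above and below on a convex body in $\mathbb R^d$. The theorem holds for every continuous regression function and every $V_n\to\infty$ if and only if the body is a polytope. If $d\ge2$, the body is smooth and positively curved, and the errors are Gaussian, it holds uniformly over all bounded sets of continuous functions if and only if $V_n/n^{(d-1)/(2d+2)}\to\infty$. For uniform covariates on a ball in dimension two or three, this exponent is sharp even for a single regression function. In those dimensions we also obtain a counterexample with narrow networks that satisfy the growth and moment conditions of Shen et al.

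**Keywords:** sieve estimation; halfspace depth; convex duality.

## 1. Introduction

Neural networks are widely used to estimate regression functions, and limiting distributions are needed if the fitted network is also to be used for inference. Consider the model
$$y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The covariates lie in a compact set $\mathcal X\subset\mathbb R^d$. The errors are i.i.d., independent of the covariates, with mean zero and variance $\sigma_\epsilon^2\in(0,\infty)$. With $\sigma(s)=1/(1+e^{-s})$ and $V_n\to\infty$, define the sieve
$$\mathcal F_n=\Big\{\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\gamma_j^Tx+\gamma_{0,j}):\ \sum_{j=0}^{r_n}|\alpha_j|\le V_n,\ \ \max_j\,(|\gamma_{0,j}|+\|\gamma_j\|_1)\le M_n\Big\}.$$
A sieve estimator $\hat f_n\in\mathcal F_n$ minimizes $\mathbb Q_n(f)=n^{-1}\sum_i(y_i-f(x_i))^2$ over $\mathcal F_n$, up to a tolerance $\eta_n=o(1/n)$.

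Shen, Jiang, Sakhanenko and Lu (2019, Theorem 5.1) proved that
$$T_n:=\frac1{\sqrt n}\sum_{i=1}^n\big[\hat f_n(x_i)-f_0(x_i)\big]\xrightarrow{d}\mathcal N(0,\sigma_\epsilon^2)\tag{1.1}$$
under four conditions. For fixed $d$, the first two are:

- **(C1)** $r_nV_n\log(r_nV_n)=o(n^{1/4})$.
- **(C2)** $n\rho_n^{-2}V_n^{-s}\to0$, where $\mathbb E|\epsilon|^{2+s}<\infty$ and $\rho_n\|\hat f_n-f_0\|_n=O_p(1)$.

The other two, (C3) and (C4), require the sieve to approximate certain perturbations of its own elements very accurately. Shen et al. leave their verification open. From simulations in dimension one, they suggest that continuity of $f_0$ is enough for the normal approximation.

Other results on plug-in inference also assume good approximation of the target. This is so in the general theory of Shen (1997) and Chen and Shen (1998), in its application to networks by Chen and White (1999), and in the work of Ballarin, Gonon and Grigoryeva (2026) on random hidden weights. The closest result for an $\ell_1$ constraint is due to Qiu, Luedtke and Carone (2021). They treat the highly adaptive lasso when the target has finite variation norm and the constraint exceeds that norm by a sufficient margin. A continuous function can have infinite variation norm, and then no such margin is available.

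We show that, without smoothness assumptions, the validity of (1.1) depends on the boundary of $\mathcal X$. The following condition is assumed throughout.

- **(M)** With probability tending to one, the indicator of every halfspace is matched at all design points, to within $n^{-2}/V_n$, by a hidden unit allowed in $\mathcal F_n$.

Halfspaces cut out finitely many subsets of the design, each by a hyperplane that avoids the design. Hence (M) holds whenever $M_n$ grows fast enough. Conditions (C1) and (C2) put no upper limit on $M_n$. We call the sieve *wide* if, in addition, $r_n\ge n$. Most results concern the following designs.

- **(D)** $\mathcal X$ is a convex body, and the $x_i$ are i.i.d. from a law $P$ on $\mathcal X$ whose density $p$ is bounded away from zero and infinity.

For wide sieves under (D), we prove the following.

1. On a polytope, (1.1) holds for every bounded $f_0$, however slowly or quickly $V_n$ diverges. On every other convex body, it fails for some continuous $f_0$ when $V_n$ diverges slowly (Theorem 4.1).
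2. On a smooth, positively curved body with $d\ge2$ and Gaussian errors, (1.1) holds uniformly over all bounded subsets of $C(\mathcal X)$ exactly when $V_n/V_n^*\to\infty$ (Theorem 5.1), where
$$V_n^*=n^{(d-1)/(2d+2)}.$$
3. For the uniform law on a ball and Gaussian errors, a single continuous $f_0$ violates (1.1) if $d=2$ and $V_n=o(n^{1/6})$, or if $d=3$ and $V_n=o((n/\log n)^{1/4})$ (Theorem 6.1).

Thus normality on a ball needs a lower bound on $V_n$. For $d\ge3$ the uniform threshold exceeds every $V_n$ that (C1) allows. The third construction also works for some narrow sieves, and shows that (C3) and (C4) cannot both be dropped (Corollary 6.1).

Boundary geometry is known to matter in other problems. Han and Wellner (2016) found different rates for convex regression on polytopes and on smooth bodies. Liang, Cloninger, Parhi and Wang (2025) used halfspace depth and units supported on small caps to study generalization of stable ReLU networks. Yang and Shi (2026) related boundary geometry to ReLU approximation under weighted coefficient constraints. We use the same geometric objects, but those papers do not concern limiting distributions. To our knowledge, neither the characterization of polytopes nor the threshold $V_n^*$ has appeared before.

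Section 2 reduces (1.1) to a statement about the mean residual of a convex problem. Section 3 gives a sufficient condition for arbitrary designs. Sections 4, 5 and 6 prove the three results above. The Appendix contains standard empirical process bounds and one explicit computation.

*Notations.* Let $\mathcal H$ consist of all open and closed halfspaces, together with $\emptyset$ and $\mathbb R^d$. The empirical law of the design is $P_n$. We identify a function with its vector of values on the design and write
$$\langle u,v\rangle_n=\frac1n\sum_iu_iv_i,\qquad \|u\|_n^2=\langle u,u\rangle_n,\qquad \bar u=\langle u,1\rangle_n,\qquad \|u\|_*=\max_{H\in\mathcal H}|\langle u,1_H\rangle_n|.$$
Positive constants $c,C$ may change from line to line. They depend only on $\mathcal X$, $P$ and $\sigma_\epsilon$. In proofs we write $V$ for $V_n$.

## 2. Optimality Conditions

As usual for wide networks (Bach, 2017), we pass to a convex hull. Let $\mathcal K(V)\subset\mathbb R^n$ be the convex hull of $\{\pm V1_H:H\in\mathcal H\}$. Let $\tilde f$ be the projection of $y$ on $\mathcal K(V_n)$, and put
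$$e=y-\tilde f,\qquad \Lambda=\|e\|_*.$$
The projection maximizes $\langle e,\cdot\rangle_n$ over $\mathcal K(V_n)$, and this set contains zero. Therefore
$$\langle e,\tilde f\rangle_n=V_n\Lambda,\qquad \|e\|_n\le\|y\|_n,\qquad |\bar e|\le\Lambda\le\|y\|_n^2/V_n.\tag{2.1}$$

**Lemma 2.1.** *We have $T_n=\sqrt n\,(\bar\epsilon-\bar e+R_n)$, where, on the event in* (M),
$$R_n^2\le\|\hat f_n-\tilde f\|_n^2\le\frac{V_n^2}{r_n}1\{r_n<n\}+\eta_n+2n^{-2}\|y\|_n+n^{-4}.$$
*In particular, $R_n=o_p(n^{-1/2})$ for wide sieves and uniformly bounded regression functions.*

*Proof.* The identity holds with $R_n$ equal to the mean of $\hat f_n-\tilde f$. Since $\sigma(s)=\int1\{s>t\}\sigma'(t)\,dt$, the sieve lies in $\mathcal K(V)$. Hence
$$\|\hat f_n-\tilde f\|_n^2\le\mathbb Q_n(\hat f_n)-\mathbb Q_n(\tilde f).$$

A representation of $\tilde f$ with minimal $\ell_1$ norm can be chosen to use linearly independent indicators, so it needs at most $n$ of them. If $r_n<n$, we use Maurey's argument (see Barron, 1993). The average of $r_n$ independent draws from $\{\pm V1_H\}$ with mean $\tilde f$ has expected criterion at most $\mathbb Q_n(\tilde f)+V^2/r_n$.

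In both cases, some combination $g$ of at most $r_n$ indicators, with total weight at most $V$, satisfies
$$\mathbb Q_n(g)\le\mathbb Q_n(\tilde f)+V^2r_n^{-1}1\{r_n<n\}.$$
Replacing $g$ by zero if necessary, we also have $\mathbb Q_n(g)\le\|y\|_n^2$. By (M), some element of $\mathcal F_n$ is within $n^{-2}$ of $g$. Comparing $\hat f_n$ with that element gives the bound. ∎

**Remark 2.1.** For every $f\in\mathcal K(V_n)$, the inequality $\mathbb Q_n(\tilde f)\le\mathbb Q_n(f)$ gives
$$\|\tilde f-f_0\|_n^2\le\|f-f_0\|_n^2+4V_n\|\epsilon\|_*.$$
Suppose that $f_0$ is continuous, $V_n=o(\sqrt n)$, and either the sieve is wide or $V_n^2/r_n\to0$. Then $\|\hat f_n-f_0\|_n\to0$ in probability, by universal approximation (Hornik, Stinchcombe and White, 1989), Proposition A.1(a) and Lemma 2.1.

The question is therefore whether $\bar e=o_p(n^{-1/2})$. The next lemma shows that $\bar e\neq0$ forces all output weights to have the same sign. The case $\bar e<0$ follows by replacing $y$ with $-y$.

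**Lemma 2.2.** *If $\bar e>0$, then $\tilde f=\sum_j\alpha_j1_{H_j}$ with*
$$\alpha_j>0,\qquad\sum_j\alpha_j=V_n,\qquad\langle e,1_{H_j}\rangle_n=\Lambda.$$

*Proof.* Take a representation with nonzero coefficients and $\sum|\alpha_j|\le V$. Since $\Lambda\ge\bar e>0$, the first identity in (2.1) forces $\sum|\alpha_j|=V$ and $\langle e,1_{H_j}\rangle_n=\Lambda\operatorname{sign}\alpha_j$. If some $\alpha_j$ were negative, we would have $\langle e,1_{H_j^c}\rangle_n=\bar e+\Lambda>\Lambda$, which is impossible. ∎

All our lower bounds come from the following inequality. The vector $z$ plays the role of a dual certificate, as in sparse recovery (Candès and Fernandez-Granda, 2014).

**Lemma 2.3.** *For all $g\in\mathcal K(V_n)$ and $z\in\mathbb R^n$,*
$$\bar e\ \ge\ \bar z-\big[V_n\|z\|_*-\langle z,g\rangle_n\big]-\tfrac12\|y-1-g-z\|_n^2.\tag{2.2}$$
*Moreover, if $\bar z\ge0$, then $\|z\|_*=\max_H\langle z,1_H\rangle_n$.*

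*Proof.* Put $w=y-1-g$. Since $\langle e,\tilde f-g\rangle_n\ge0$,
$$\|w\|_n^2\ge\|e\|_n^2+2\langle e,w-e\rangle_n\ge\|e\|_n^2-2\bar e.$$
We also have
$$\|e\|_n^2\ge2\langle z,e\rangle_n-\|z\|_n^2\ge2\langle z,y\rangle_n-2V\|z\|_*-\|z\|_n^2$$
and
$$\|w\|_n^2=\|w-z\|_n^2+2\langle z,y\rangle_n-2\bar z-2\langle z,g\rangle_n-\|z\|_n^2.$$
These three relations give (2.2). The last claim follows from $-\langle z,1_H\rangle_n=\langle z,1_{H^c}\rangle_n-\bar z$. ∎

## 3. Asymptotic Normality under a Depth Condition

The empirical halfspace depth (Tukey, 1975) is $D_n(x)=\min\{P_n(H):x\in H\in\mathcal H\}$. Define
$$\Delta_n=\frac1n\sum_{i=1}^n\frac1{D_n(x_i)\vee n^{-1/2}}.$$
This quantity depends only on the design.

**Lemma 3.1.** *Uniformly over designs,*
$$Z_n:=\max_{H}\big\{|\langle\epsilon,1_H\rangle_n|-P_n(H)\big\}=o_p(n^{-1/2}).$$

*Proof.* Let $\epsilon_i'$ be $\epsilon_i1\{|\epsilon_i|\le n^{1/8}\}$ minus its mean. The variance of $\epsilon_i-\epsilon_i'$ tends to zero, so $\|\epsilon-\epsilon'\|_*=o_p(n^{-1/2})$ by Proposition A.1(a).

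Halfspaces cut out at most $(n+1)^{d+1}$ subsets of the design. By Hoeffding's inequality, with probability tending to one, every $H$ satisfies
$$|\langle\epsilon',1_H\rangle_n|\le Cn^{1/8}\sqrt{P_n(H)\log n/n}\le P_n(H)+Cn^{-3/4}\log n.\qquad∎$$

**Theorem 3.1.** *Let the sieve be wide, and let the design be fixed or random. If $\Delta_n/V_n\to0$ in probability, then*
$$T_n=\sqrt n\,\bar\epsilon+o_p(1)\xrightarrow{d}\mathcal N(0,\sigma_\epsilon^2)$$
*along every uniformly bounded sequence of regression functions.*

*Proof.* Choose $B\ge1$ with $\|f_0\|_\infty\le B-1$, and fix $\delta\in(0,1)$. By Lemmas 2.1 and 3.1 and symmetry, it suffices to show that
$$\bar e\ge\delta n^{-1/2}\ge2Z_n\quad\Longrightarrow\quad V\le8B^2\Delta_n/\delta.\tag{3.1}$$

Take the representation in Lemma 2.2. For each $j$,
$$\Lambda+\langle\tilde f,1_{H_j}\rangle_n=\langle y,1_{H_j}\rangle_n\le BP_n(H_j)+\Lambda/2.$$
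Since $\tilde f\ge0$, it follows that
$$P_n(H_j)\ge s:=\frac{\delta}{2B\sqrt n},\qquad\langle\tilde f,1_{H_j}\rangle_n\le BP_n(H_j).$$

For $k\ge0$, let $J_k=\{j:2^ks\le P_n(H_j)<2^{k+1}s\}$ and $g_k=\sum_{j\in J_k}\alpha_j1_{H_j}$. Then $0\le g_k\le\tilde f$, so
$$\|g_k\|_n^2\le\langle\tilde f,g_k\rangle_n\le B\bar g_k.$$
Also, $g_k$ vanishes wherever $D_n\ge2^{k+1}s$. The Cauchy–Schwarz inequality therefore gives $\bar g_k\le BP_n(D_n<2^{k+1}s)$. Consequently
$$V\le\sum_{k\ge0}\frac{\bar g_k}{2^ks}\le B\sum_{k\ge0}\frac{P_n(D_n<2^{k+1}s)}{2^ks}\le4B\,P_n\frac1{D_n\vee s}\le\frac{8B^2}{\delta}\Delta_n.$$
This proves (3.1). ∎

**Remark 3.1.** Since $\Delta_n\le\sqrt n$, the condition $V_n/\sqrt n\to\infty$ suffices for every design. If $d=1$, the $i$th order statistic has depth at least $\min(i,n+1-i)/n$, so $V_n/\log n\to\infty$ suffices for every design. The theorem does not require $\hat f_n$ to be consistent.

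## 4. A Characterization of Polytopes

A *cap* is a set $E=\mathcal X\cap\{\theta^Tx\ge s\}$ with nonempty interior, where $|\theta|=1$. Every cap of a polytope contains a vertex, whereas every other convex body has infinitely many disjoint caps. We first build a certificate for one cap.

**Lemma 4.1.** *Assume* (D) *and $d\ge2$. Let $E$ be a cap and $\delta\in(0,1)$. There are a bounded function $\psi$ and a continuous average $\varphi$ of halfspace indicators, both vanishing on $\mathcal X\setminus E$, such that:*

1. *$P\psi=0$ and $P(\psi\varphi)\ge1-\delta$;*
2. *$P(\psi1_H)\le1$ for every $H\in\mathcal H$;*
3. *$P(\psi1_H)\le\delta$ unless $H\cap\mathcal X\subset E$.*

*Proof.* Take an interior point $w$ of $E$ and write $x=w+u\theta+v$ with $v\perp\theta$. Let $b$ be a bounded probability density on a small ball about the origin of $\theta^\perp$. With $\phi(t)=(1-|t|)_+$ and small $\tau>0$, put
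$$\psi(x)=-p(x)^{-1}b(v)\,\partial_u[\phi(u/\tau)].$$
This function vanishes outside $E$, and $P\psi=0$. For $H=\{u>q_0+q^Tv\}$,
$$P(\psi1_H)=\int b(v)\,\phi\big((q_0+q^Tv)/\tau\big)\,dv\in[0,1].\tag{4.1}$$
Complements of these halfspaces give nonpositive values. Halfspaces whose boundaries are parallel to $\theta$ give zero.

Since $\mathcal X$ is bounded, there is $\kappa>0$ such that $|q_0|+|q|\le\kappa$ implies $H\cap\mathcal X\subset E$. Outside this range, (4.1) tends to zero uniformly as $\tau\to0$. Indeed, either $|q|$ is bounded below and the integrand lives on a slab of width $O(\tau)$, or $|q_0+q^Tv|$ is bounded below on the support of $b$.

Fix $\tau$ so that property 3 holds. Let $\varphi$ be the average of $1\{u>q_0\}$ over $q_0\in[0,\tau\delta]$. Then (4.1) gives $P(\psi\varphi)\ge1-\delta$. ∎

**Theorem 4.1.** *Assume* (D), *and let the sieve be wide.*

*(i) If $\mathcal X$ is a polytope, then $T_n=\sqrt n\,\bar\epsilon+o_p(1)$ for every bounded measurable $f_0$ and every $V_n\to\infty$. In particular, (1.1) holds.*

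*(ii) If $\mathcal X$ is not a polytope, there are a continuous $f_0$ and a sequence $v_n\to\infty$ such that $T_n\to-\infty$ in probability whenever $V_n\to\infty$ and $V_n\le v_n$.*

*Proof of (i).* Let $B=\|f_0\|_\infty$, and let $V_0$ be $B+1$ times the number of vertices. Let $\mathcal G$ be the convex hull of the functions $\pm1_H$, and let $\mathcal B$ be the closure of $V_0\mathcal G$ in $L_2(P)$. By Lemma 2.1, we must show that $\bar e=o_p(n^{-1/2})$.

*Case 1: $f_0\in\mathcal B$.* Here the constraint leaves a margin, as in Qiu, Luedtke and Carone (2021). A sequence in $V_0\mathcal G$ converges to $f_0$ almost everywhere, so the vector $f_0$ lies in $\mathcal K(V_0)$ almost surely. For $V\ge2V_0$, (2.1) gives
$$\tfrac12V\Lambda\le\langle e,\tilde f-f_0\rangle_n=\langle\epsilon,\tilde f-f_0\rangle_n-\|\tilde f-f_0\|_n^2.$$
Choose $g\in\mathcal G$ equal to $(\tilde f-f_0)/(2V)$ on the design. Then
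$$\Lambda\le4\langle\epsilon,g\rangle_n,\qquad\|g\|_n\le\|\epsilon\|_n/(2V)=o_p(1).$$
Moreover, $|P_ng^2-Pg^2|\le\sup_{H,H'}|(P_n-P)(H\cap H')|=o_p(1)$, so $Pg^2=o_p(1)$.

The class $\{\epsilon g(x):g\in\mathcal G\}$ is the symmetric convex hull of a Donsker class, and hence is Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.3). Asymptotic equicontinuity gives $|\bar e|\le\Lambda=o_p(n^{-1/2})$.

*Case 2: $f_0\notin\mathcal B$.* We show that $\mathbb P(\bar e\ne0)\to0$. By symmetry it suffices to treat $\bar e>0$. By separation, some $\psi\in L_2(P)$ satisfies
$$P(\psi f_0)>V_0\sup_H|P(\psi1_H)|.\tag{4.2}$$
Both sides are continuous in $\psi$. We may therefore take $\psi$ continuous, with support at distance at least $2\rho>0$ from $\partial\mathcal X$.

Approximate $\psi$ uniformly to within $\delta$ by a fixed network, of total weight $V'$ say. By (2.1),
$$|\langle\psi,e\rangle_n|\le V'\Lambda+\delta\|y\|_n,\qquad\Lambda=o_p(1).$$
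Since $\delta$ is arbitrary,
$$\langle\psi,\tilde f\rangle_n=P(\psi f_0)+o_p(1).\tag{4.3}$$

For each vertex $w$, choose a halfspace $G_w$ with $P(G_w)>0$ such that $G_w\cap\mathcal X$ lies within distance $\rho$ of $w$. A halfspace that meets the support of $\psi$ contains the $\rho$-ball about a vertex maximizing its defining linear form. It therefore contains some $G_w\cap\mathcal X$.

On the event $\bar e>0$, the weights in Lemma 2.2 are positive, so
$$P_n(G_w)\sum_{j:\,H_j\supset G_w\cap\mathcal X}\alpha_j\le\langle\tilde f,1_{G_w}\rangle_n\le\langle y,1_{G_w}\rangle_n+\Lambda\le BP_n(G_w)+o_p(1).$$
Thus, outside an event of vanishing probability, $\bar e>0$ implies that the halfspaces meeting the support of $\psi$ have total weight at most $V_0$. It then implies
$$\langle\psi,\tilde f\rangle_n\le V_0\|\psi\|_*=V_0\sup_H|P(\psi1_H)|+o_p(1).$$
By (4.2) and (4.3), this has probability tending to zero. ∎

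*Proof of (ii).* Exposed points are dense in the set of extreme points (Rockafellar, 1970, Theorem 18.6), so $\mathcal X$ has infinitely many of them. Some infinite sequence of them has pairwise disjoint neighborhoods, and each neighborhood contains a cap. We obtain infinitely many disjoint caps, whose probabilities necessarily tend to zero.

We select caps $E_0,E_1,\dots$ from these, one at a time. Put $\psi_0=1_{E_0}/(2P(E_0))$. For $j\ge1$, let $\psi_j,\varphi_j$ come from Lemma 4.1 with $E=E_j$ and $\delta=2^{-j-4}$. Define
$$\Psi_k=\sum_{j=0}^k\psi_j,\qquad\lambda_k=\frac1{16P\Psi_k^2}.$$
Choose each $E_j$ so that $P(E_j)\le2^{-j-4}\min_{k<j}\lambda_k$. Then $\sum_{j>k}P(E_j)\le\lambda_k/16$ for all $k$. Set
$$f_0=1+\sum_{j\ge1}\frac{\varphi_j}{j},\qquad S_k=\sum_{j=1}^k\frac1j.$$
The caps are disjoint, so the series converges uniformly and $f_0$ is continuous.

We have $P\Psi_k=1/2$. If $H\cap\mathcal X\subset E_j$ for some $1\le j\le k$, then $P(\Psi_k1_H)=P(\psi_j1_H)\le1$. Otherwise $P(\Psi_k1_H)\le1/2+1/16$. Taking complements gives $\sup_H|P(\Psi_k1_H)|\le1$.

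Fix $k\ge7$ and $V\in[S_k,S_{k+1}]$. Apply Lemma 2.3 with
$$g=\sum_{j=1}^k\frac{\varphi_j}j,\qquad z=\epsilon+\lambda_k\Psi_k.$$
By the law of large numbers and Proposition A.1(a), uniformly over these $V$,
$$\begin{aligned}
\bar z&=\lambda_k/2+o_p(1),\\
V\|z\|_*-\langle z,g\rangle_n&\le\lambda_k\Big(\frac1{k+1}+\frac1{16}\Big)+o_p(1),\\
\|y-1-g-z\|_n^2&\le\sum_{j>k}P(E_j)+\lambda_k^2P\Psi_k^2+o_p(1)\le\lambda_k/8+o_p(1).
\end{aligned}$$
Hence $\bar e\ge\lambda_k/4-o_p(1)$.

Choose increasing integers $n_k$ such that, for all $n\ge n_k$ and $V\in[S_k,S_{k+1}]$,
$$\sqrt n\,\lambda_k\ge k,\qquad\mathbb P(\bar e\ge\lambda_k/8)\ge1-1/k.$$
Put $v_n=S_k$ for $n_k\le n<n_{k+1}$. If $V_n\to\infty$ and $V_n\le v_n$, the index $k$ with $S_k\le V_n<S_{k+1}$ diverges and satisfies $n\ge n_k$. Thus $\sqrt n\,\bar e\to\infty$ in probability, and Lemma 2.1 completes the proof. ∎

## 5. The Threshold on Round Domains

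Let $d\ge2$. Call $\mathcal X$ *round* if there are radii $0<\rho_1\le\rho_2$ with the following property. Each boundary point lies on the boundary of a ball of radius $\rho_1$ contained in $\mathcal X$, and on the boundary of a ball of radius $\rho_2$ containing $\mathcal X$. This includes every convex body with a $C^2$ boundary of positive curvature.

Rescaling the covariates changes neither $e$ nor $\Delta_n$, so we take $\rho_1=1$. The next lemma refines Lemma 4.1. It places many certificates along the boundary, with a bound on their size that does not depend on their number.

**Lemma 5.1.** *Assume* (D), *and let $\mathcal X$ be round. For small $h>0$, put $\mu=h^{(d+1)/2}$. There are $N\asymp h^{-(d-1)/2}$ disjoint balls $B_j$ of radius $C\sqrt h$ centered on $\partial\mathcal X$, families $\mathcal H_j\subset\mathcal H$, members $H_j\in\mathcal H_j$, and functions $\psi_j$ with the following properties.*

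*(a) Every $H\in\mathcal H_j$ satisfies $H\cap\mathcal X\subset B_j$ and $P(H)\le C\mu$. The function $\psi_j$ is supported in a member of $\mathcal H_j$, and $|\psi_j|\le C$, $P\psi_j=0$.*

*(b) $P(\psi_j1_{H_j})=\mu$, and $P(\psi_j1_H)\le\mu-cP(H\triangle H_j)$ for $H\in\mathcal H_j$.*

*(c) $\sum_j|P(\psi_j1_H)|\le2\mu$ for every $H\in\mathcal H$, and $\sum_jP(\psi_j1_H)\le\mu/4$ for $H\notin\bigcup_j\mathcal H_j$.*

*Proof.* **The caps.** Let $K>2$ be a large constant. Choose $N\asymp h^{-(d-1)/2}$ unit vectors $\theta_j$ whose lines make pairwise angles of at least $K\sqrt h$. Let $w_j$ be the boundary point with outer normal $\theta_j$.

The inner ball at $w_k$ contains $w_k-\theta_k+\theta_j$, so $\theta_j^T(w_j-w_k)\ge1-\theta_j^T\theta_k$. Adding the same inequality with $j$ and $k$ exchanged shows that
$$|w_j-w_k|\ge|\theta_j-\theta_k|\ge K\sqrt h/2.$$

Near $w_j$, use the coordinates
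$$x=w_j+h(u-1)\theta_j+\sqrt h\,v,\qquad v\perp\theta_j,\qquad dx=\mu\,du\,dv.$$
For small $h$, the inner ball contains $\{|u|\le1/2,\ |v|\le1/2\}$. The outer ball gives $|v|^2\le2\rho_2(1-u)$ on $\mathcal X$.

Let $\mathcal H_j$ consist of the halfspaces $\{u>q_0+q^Tv\}$ with $|q_0|,|q|\le1$, and their closures. Put $H_j=\{u>0\}$. For $H\in\mathcal H_j$ we have $|v|^2\le2\rho_2(2+|v|)$ on $H\cap\mathcal X$, so $u$ and $v$ are bounded there. Therefore $H\cap\mathcal X$ lies in a ball $B_j$ of radius $C\sqrt h$ about $w_j$, and
$$P(H)\le C\mu,\qquad P(H\triangle H_j)\le C\mu(|q_0|+|q|).\tag{5.1}$$
These constants do not depend on $K$. Fix $K$ so large that the balls $B_j$ are disjoint.

**The certificates.** Choose a Lipschitz function $\phi$, supported in $[-1,1]$, with
$$\phi(0)=1,\qquad-\tfrac18\le\phi(s)\le1-\tfrac12\min(1,|s|),\qquad\int s^k\phi(s)\,ds=0\quad(0\le k\le d-2).$$
To obtain one, start from $(1-|s|/s_0)_+$ and subtract a smooth function on $[1/2,1]$ with the same moments of these orders. The subtracted function can be taken of size $O(s_0)$, so a small $s_0$ suffices.

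Let $b$ be a smooth radial probability density supported in $\{|v|\le1/2\}$. For a constant $\tau\in(0,1/2]$ to be chosen, put
$$\psi_j=-p^{-1}b(v)\,\partial_u[\phi(u/\tau)].$$
Then (a) holds. For $H=\{u>q_0+q^Tv\}$,
$$P(\psi_j1_H)=\mu I(q_0,q),\qquad I(q_0,q)=\int b(v)\phi\big((q_0+q^Tv)/\tau\big)\,dv\in[-\tfrac18,1].$$
We have $I(0,0)=1$. If $|q_0|,|q|\le1$, then
$$1-I(q_0,q)\ge\tfrac13\int b(v)|q_0+q^Tv|\,dv\ge c(|q_0|+|q|).$$
Together with (5.1), this proves (b).

**Other halfspaces.** If $|q|\le1<|q_0|$, then $I(q_0,q)=0$. For $q\neq0$, let $b_1$ be the one-dimensional marginal of $b$. Taylor's formula and the vanishing moments give
$$|I(q_0,q)|=\frac\tau{|q|}\Big|\int b_1\Big(\frac{\tau s-q_0}{|q|}\Big)\phi(s)\,ds\Big|\le C\Big(\frac\tau{|q|}\Big)^d.\tag{5.2}$$

Take any halfspace $H$, and let $\vartheta_j\in[0,\pi/2]$ be the angle between its normal line and the line through $\theta_j$. If $\vartheta_j=\pi/2$, then $P(\psi_j1_H)=0$. Otherwise, in the $j$th coordinates, $H$ or its complement has the form above up to a null set, with $|q|=h^{-1/2}\tan\vartheta_j$.

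For $s\ge1$, at most $Cs^{d-1}$ indices have $|q|\le s$. By (5.2) and dyadic summation, the indices with $|q|>1$ contribute at most $C\tau^d\mu$ to $\sum_j|P(\psi_j1_H)|$. Fix $\tau$ so that this is at most $\mu/8$.

At most one index has $|q|\le1$, and its term has absolute value at most $\mu$. If $H\notin\mathcal H_j$, that term is either zero or $-\mu I(q_0,q)\le\mu/8$. This proves (c), the cases $H=\emptyset$ and $H=\mathbb R^d$ being trivial. ∎

We say that (1.1) *holds uniformly* if it holds along every uniformly bounded sequence of continuous regression functions.

**Theorem 5.1.** *Assume* (D). *Let $d\ge2$, let $\mathcal X$ be round, and let the sieve be wide. Put $V_n^*=n^{(d-1)/(2d+2)}$.*

*(i) If $V_n/V_n^*\to\infty$, then (1.1) holds uniformly.*

*(ii) Suppose that the errors are Gaussian and $\liminf V_n/V_n^*<\infty$. For every $L>1$ there is $B<\infty$ such that, for infinitely many $n$,*
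$$\sup_{f_0\in C(\mathcal X),\ \|f_0\|_\infty\le B}\mathbb P(T_n\le-L)\ge1-1/L.$$

*Hence, for Gaussian errors, (1.1) holds uniformly if and only if $V_n/V_n^*\to\infty$.*

*Proof of (i).* Let $\delta(x)$ be the distance from $x$ to $\partial\mathcal X$. A halfspace containing $x$ cuts off a cap of height at least $\delta(x)$. The inner ball then gives $P(H)\ge c\,\delta(x)^{(d+1)/2}$.

By Proposition A.1(b) with $\psi=1$, with probability tending to one, $P(H)\le2P_n(H)+C\log n/n$ for all $H$. On this event,
$$\Delta_n\le C\,P_n\min\{\sqrt n,\delta^{-(d+1)/2}\}.$$
Since $P(\delta\le t)\le Ct$, the right side has expectation at most
$$C\int_0^{\sqrt n}s^{-2/(d+1)}\,ds\le CV_n^*.$$
Theorem 3.1 now applies. ∎

*Proof of (ii).* We work along a subsequence on which $V/V_n^*$ is bounded. Apply Lemma 5.1 with $h=V^{-2/(d-1)}$, and put $\ell=\log n/n$. For some $c_1>0$,
$$N\asymp V,\qquad\mu\ge c_1n^{-1/2},\qquad V\ell/\mu\to0.\tag{5.3}$$

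**The regression function.** Fix a closed ball $B_0$ in the interior of $\mathcal X$. For large $n$ it is disjoint from $B_1,\dots,B_N$. Let $a\ge1$ be a constant, put $\lambda=a\mu$, and define
$$g=\frac VN\sum_{j=1}^N1_{H_j},\qquad\Psi=\frac{\lambda1_{B_0}}{2P(B_0)}+a\sum_{j=1}^N\psi_j,\qquad f_0=1+g+\Psi.$$
Then $\|f_0\|_\infty\le Ca$. By Lusin's theorem, a continuous function with the same bound equals $f_0$ outside a set of probability $n^{-2}$. The two functions agree on the design with probability at least $1-1/n$, so it suffices to treat $f_0$.

We have $P\Psi=\lambda/2$ and $P\Psi^2\le Ca^2h\to0$. Lemma 5.1(c) gives $P(\Psi1_H)\le3\lambda/4$ for $H\notin\bigcup\mathcal H_j$. By Proposition A.1(a), for large $n$ the event
$$\sup_H\big|\langle\epsilon+\Psi,1_H\rangle_n-P(\Psi1_H)\big|\le\lambda/8\tag{5.4}$$
has probability at least $1-C/(ac_1)$.

We also impose the bounds of Proposition A.1(b) for $\epsilon$, for $1$, and for each $\psi_j$. They fail with probability at most $(N+2)n^{-2}\to0$. We work on the intersection of these events. Constants in $O(\cdot)$ may now depend on $a$.

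**Correcting for the noise.** Put $\beta=\sqrt{\ell/\mu}$, so that $N\beta^2\to0$ by (5.3). By Lemma 5.1(a), uniformly in $j$,
$$\langle\epsilon,1_{H_j}\rangle_n=O(\mu\beta),\qquad\sup_H|(P_n-P)(\psi_j1_H)|=O(\mu\beta),\qquad\|\psi_j\|_n^2=O(\mu).$$
We can therefore choose numbers $t_j=O(\beta)$ such that
$$z=\epsilon+\Psi-a\sum_jt_j\psi_j$$
satisfies $\langle z,1_{H_j}\rangle_n=\lambda$ for every $j$. In particular, $\langle z,g\rangle_n=V\lambda$.

By Lemma 5.1(c),
$$\Big\|\sum_jt_j\psi_j\Big\|_*=O(\beta\mu+N\beta^2\mu)=o(\mu).$$
Combining this with (5.4), for large $n$ we obtain
$$\bar z\ge\lambda/3,\qquad\langle z,1_H\rangle_n\le\lambda\quad\text{for }H\notin\textstyle\bigcup_j\mathcal H_j.$$

Now let $H\in\mathcal H_j$ and $\delta=P(H\triangle H_j)$. On $B_j$ we have $z=\epsilon+a(1-t_j)\psi_j$. Apply Lemma 5.1(b), and apply Proposition A.1(b) to $H\setminus H_j$ and $H_j\setminus H$. This gives
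$$\langle z,1_H\rangle_n-\lambda\le-c\delta+O(\sqrt{\delta\ell}+\ell)\le O(\ell).$$
Since $\bar z\ge0$, it follows that $\|z\|_*\le\lambda+O(\ell)$.

**Conclusion.** The two error terms in (2.2) satisfy
$$V\|z\|_*-\langle z,g\rangle_n=O(V\ell)=o(\mu),\qquad\|y-1-g-z\|_n^2=O(N\beta^2\mu)=o(\mu).$$
Hence $\sqrt n\,\bar e\ge\sqrt n\,\lambda/4\ge ac_1/4$ with probability at least $1-C/(ac_1)-o(1)$. Take $a$ large and apply Lemma 2.1. ∎

**Remark 5.1.** The threshold $V_n^*$ is the order of the largest number of disjoint caps of probability $n^{-1/2}$. The same count governs random polytopes spanned by $\sqrt n$ points (Bárány and Larman, 1988).

Since $V_n^*=o(\sqrt n)$, the range $V_n^*\ll V_n\ll\sqrt n$ is nonempty. In that range, for fixed continuous $f_0$, Remark 2.1 gives $\mathbb Q_n(\hat f_n)\to\sigma_\epsilon^2$ in probability. The studentized version of (1.1) then holds as well.

## 6. Failure for a Fixed Regression Function

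The regression functions in Theorem 5.1(ii) change with $n$. We now remove this dependence when $P$ is uniform on the unit ball and $d\in\{2,3\}$. We superimpose radial examples at different scales. Each example is a positive mixture of halfspaces, which allows it to be absorbed into the function $g$ of Lemma 2.3 at all later scales.

Put $m=(d-1)/2$ and $H_{\theta,t}=\{\theta^Tx>t\}$. Let $d\theta$ be the uniform probability measure on the unit sphere. For a finite signed measure $\nu$ on $[1/2,1)$, with total variation $\|\nu\|$, define
$$\mathcal A\nu(x)=\iint1_{H_{\theta,t}}(x)\,d\theta\,\nu(dt).$$
This function is continuous and radial, and it belongs to $\mathcal K(\|\nu\|)$.

A spherical cap of height $s$ has measure of order $s^m$. Given $h>0$, put $W(t)=((1-t)\vee h)^m$. Then
$$\|\mathcal A\nu\|_\infty\le C\int W\,d|\nu|.\tag{6.1}$$
The following lemma is proved in the Appendix.

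**Lemma 6.1.** *Let $0<h<1/4$ and $\mu=h^{m+1}$. There are a radial function $\Psi_h$ and a signed measure $\nu_h$ on $[1/2,1)$ such that:*

*(a) $P\Psi_h=\mu$, and $0\le P(\Psi_h1_H)\le\mu$ for all $H$. The upper bound is attained by $H_{\theta,t}$ for all $t\in[1/2,1-h]$.*

*(b) $\|\Psi_h-\mathcal A\nu_h\|_\infty\le C\mu$.*

*(c) The positive part $\nu_h^+$ is carried by $[1-h,1)$ and the negative part $\nu_h^-$ by $[1/2,1-h]$. Moreover, $\int W\,d|\nu_h|\le C_1$ for an absolute constant $C_1$.*

**Theorem 6.1.** *Let $d\in\{2,3\}$, let the covariates be i.i.d. uniform on the unit ball, and let the errors be Gaussian. Suppose that the sieve is wide or that $r_n/V_n^{4d/(d-1)}\to\infty$. Suppose also that*
$$\liminf_n\frac{V_n}{n^{1/6}}=0\quad\text{if }d=2,\qquad\liminf_n\frac{V_n}{(n/\log n)^{1/4}}=0\quad\text{if }d=3.\tag{6.2}$$
*Then there is a continuous radial function $f_0$ for which $T_n\to-\infty$ in probability along a subsequence.*

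*Proof.* Restrict to a subsequence along which the ratio in (6.2) tends to zero.

**Step 1: adding one scale.** Fix a finite positive measure $\nu_0$ on $[1/2,1)$ and a number $a\in(0,1]$. Define
$$h=(a/V)^{1/m},\qquad b=\frac a{2C_1},\qquad\lambda=b\mu.$$
Then $\lambda\asymp V^{-(d+1)/(d-1)}$, with constants depending on $a$. By (6.2),
$$\lambda\gg n^{-1/2}\quad(d=2),\qquad\lambda\gg\sqrt{\log n/n}\quad(d=3).\tag{6.3}$$

Lemma 6.1(c) gives $b\|\nu_h\|\le V/2$. For large $n$ we can therefore choose $w\in[0,V]$ so that
$$\nu_*=\nu_0+b\nu_h^-+w\delta_{1-h}$$
has mass $V$, where $\delta_{1-h}$ is a unit point mass. Put
$$\nu'=b\nu_h^++w\delta_{1-h},\qquad g=\mathcal A\nu_*.$$
The measure $\nu'$ is positive. By (6.1), $\|\mathcal A\nu'\|_\infty\le Ca$, and $\mathcal A\nu'$ vanishes on $\{|x|\le1-h\}$.

We claim that $T_n\to-\infty$ in probability for the regression functions
$$f_{0,n}=1+\mathcal A(\nu_0+\nu')=1+g+b\,\mathcal A\nu_h.\tag{6.4}$$

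**Step 2: proof of the claim.** Let $S=\{1-h<|x|\le1\}$ and $U=1_S/P(S)$. For $t\in[-1,1]$,
$$P(U1_{H_{\theta,t}})\le CW(t),\qquad P(U1_{H_{\theta,t}})\ge c_2W(t)\quad\text{if }t\le1-h,\tag{6.5}$$
with an absolute constant $c_2>0$. The upper bound follows from the measure of a spherical cap. For the lower bound, consider points with $|x|>1-h/2$ and $\theta^Tx/|x|>(1+t)/2$. They satisfy $\theta^Tx>(1+t)^2/4\ge t$.

For a small constant $\kappa>0$, put
$$\Psi=b\Psi_h-\kappa\lambda U,\qquad z=\epsilon+\Psi.$$
The functions $\Psi$ are uniformly bounded, by Lemma 6.1 and (6.1). Define
$$\Xi=\sup_{\theta,\ |t|\le1}\frac{|\langle z,1_{H_{\theta,t}}\rangle_n-P(\Psi1_{H_{\theta,t}})|}{W(t)}.$$
We bound $\Xi$ using $P(H_{\theta,t})\le C(1-t)^{m+1}$.

If $d=3$, then $P(H_{\theta,t})\le CW(t)^2$ and $W(t)\ge h\ge\sqrt{\log n/n}$ for large $n$. Proposition A.1(b) gives $\Xi=O_p(\sqrt{\log n/n})$.

If $d=2$, group the halfspaces according to the dyadic size $l$ of $(1-t)\vee h$. Proposition A.1(c) gives
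$$\mathbb E\,\Xi\le Cn^{-1/2}\sum_{l\in\{h,2h,4h,\dots\},\ l\le4}l^{1/4}\sqrt{\log(8/l)}=O(n^{-1/2}).$$
In both cases $\Xi=o_p(\lambda)$, by (6.3).

Work on the event $\Xi\le c_2\kappa\lambda$. By Lemma 6.1(a) and (6.5),
$$\langle z,1_{H_{\theta,t}}\rangle_n\le\begin{cases}\lambda,&t\le1-h,\\ \lambda+\Xi h^m\le\lambda+\Xi/V,&t>1-h.\end{cases}$$
For all $t\in[-1,1]$ we also have
$$\langle z,1_{H_{\theta,t}}\rangle_n\ge bP(\Psi_h1_{H_{\theta,t}})-C\kappa\lambda W(t).\tag{6.6}$$
Taking $t=-1$ gives $\bar z\ge\lambda(1-C\kappa)\ge0$. Hence $V\|z\|_*\le V\lambda+\Xi$.

Integrate (6.6) against $d\theta\,\nu_*(dt)$. Since $\int W\,d\nu_*\le\|\nu_0\|+2$, we get
$$\langle z,g\rangle_n\ge\lambda V-\lambda\,\nu_0((1-h,1))-C\kappa\lambda(\|\nu_0\|+2).$$
Here $\nu_0((1-h,1))\to0$. Finally,
$$\|y-1-g-z\|_n^2=\|b(\mathcal A\nu_h-\Psi_h)+\kappa\lambda U\|_n^2=O_p(\lambda^2/h)=o_p(\lambda).$$

Choose $\kappa$ small in terms of $\|\nu_0\|$. Lemma 2.3 then gives $\mathbb P(\bar e\ge\lambda/2)\to1$. Under either assumption on the width, Lemma 2.1 gives $R_n=o_p(\lambda)$. The claim follows from (6.3).

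**Step 3: combining the scales.** Start from the zero measure. At stage $k$, apply Steps 1 and 2 with $a=2^{-k}$ and with $\nu_0$ equal to the sum of the measures already chosen. This produces a measure $\nu'_k$, a scale $h_k$ and a function
$$F_k=1+\mathcal A(\nu'_1+\dots+\nu'_k).$$
Take the sample size $n_k>n_{k-1}$ at this stage so large that
$$\mathbb P_{F_k}(T_{n_k}\le-k)\ge1-1/k,\qquad n_{k-1}P(|x|>1-h_k)\le2^{-k}.$$

Since $\|\mathcal A\nu'_k\|_\infty\le C2^{-k}$, the functions $F_k$ converge uniformly to a continuous radial function $f_0$. The functions $f_0$ and $F_k$ agree at all $n_k$ design points with probability at least $1-2^{-k}$. Therefore
$$\mathbb P_{f_0}(T_{n_k}\le-k)\ge1-1/k-2^{-k}.\qquad∎$$

**Corollary 6.1.** *Take the design and errors of Theorem 6.1. Let $V_n=5n^{1/50}$ and $r_n=\lceil n^{1/5}\rceil$, and let $M_n$ satisfy* (M). *There is a continuous $f_0$ for which $\hat f_n$ is consistent and* (C1) *and* (C2) *hold, but neither $T_n$ nor $T_n/\mathbb Q_n(\hat f_n)^{1/2}$ is bounded in probability.*

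*Proof.* Since $r_n/V_n^8\to\infty$, Theorem 6.1 applies. Remark 2.1 gives consistency, and hence $\mathbb Q_n(\hat f_n)\to\sigma_\epsilon^2$ in probability. Condition (C1) holds because $r_nV_n\asymp n^{0.22}$. Condition (C2) holds with $s=51$ and any admissible rate $\rho_n\ge1$. ∎

## 7. Discussion

For wide sieves, the obstacle to asymptotic normality is a shortage of output weight near the boundary. The mean residual can be nonzero only if all weights have the same sign. On a curved boundary, many disjoint caps can absorb such weights while the fitted function stays bounded, and these caps compete with the intercept. An interval is a polytope, so univariate experiments on an interval cannot reveal this effect.

The effect depends on the intercept being included in the $\ell_1$ constraint, as it is in Shen et al. If $\alpha_0$ is left free, the squared mean residual of $\hat f_n$ is at most $\eta_n$, and (1.1) follows at once. Our results describe, for wide sieves, when the constraint on this one coefficient invalidates inference.

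Three questions remain open. First, our positive results assume $r_n\ge n$ and (M), so they do not settle the behavior of narrow sieves on polytopes. Second, for a fixed continuous function, Theorems 5.1 and 6.1 leave open the boundary case $V_n\asymp n^{1/6}$ in dimension two, and a factor $(\log n)^{1/4}$ in dimension three. Third, for $d\ge4$ we have proved that $V_n^*$ is sharp only in the uniform sense.

## Appendix

We first record standard bounds for the VC class $\mathcal C=\{H\cap H':H,H'\in\mathcal H\}$. For $E\in\mathcal C$, write
$$\xi_\epsilon(E)=\langle\epsilon,1_E\rangle_n,\qquad\xi_\psi(E)=(P_n-P)(\psi1_E).$$

**Proposition A.1.**

*(a) For every design and all centered i.i.d. errors, $\mathbb E\sup_{\mathcal C}|\xi_\epsilon|\le C_d(\mathbb E\epsilon^2/n)^{1/2}$. Under* (D), *$\mathbb E\sup_{\mathcal C}|\xi_\psi|\le C_d(P\psi^2/n)^{1/2}$. Here $C_d$ depends only on $d$.*

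*In (b) and (c), assume* (D) *and $n\ge2$. Let $\xi$ be either $\xi_\psi$ with $|\psi|\le1$, or $\xi_\epsilon$ with Gaussian errors.*

*(b) With probability at least $1-n^{-2}$, every $E\in\mathcal C$ satisfies*
$$|\xi(E)|\le C\Big(\sqrt{\frac{P(E)\log n}n}+\frac{\log n}n\Big).$$

*(c) For $\log n/n\le s\le1$,*
$$\mathbb E\sup_{E\in\mathcal C:\ P(E)\le s}|\xi(E)|\le C\sqrt{\frac{s\log(2/s)}n}.$$

*Proof.* Part (a) follows from symmetrization and the entropy integral for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

For (b), consider the sets $E\cap\{\pm\psi>t\}$ with $E\in\mathcal C$ and $t\ge0$. Their VC dimension is bounded in terms of $d$. The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) gives the stated bound for $P_n-P$ on all these sets. Integration over $t\in[0,1]$ gives it for $\xi_\psi$.

In particular, $P_n(E)\le2P(E)+C\log n/n$ for all $E\in\mathcal C$. The bound for $\xi_\epsilon$ follows by conditioning on the design and taking a union bound over the polynomially many subsets cut out by $\mathcal C$.

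For (c), symmetrize and condition on the design. The entropy integral gives the bound with $s$ replaced by $\sup_{P(E)\le s}P_n(E)$. By (b), this supremum is at most $Cs$ outside an event of probability $n^{-2}$, whose contribution is negligible. ∎

*Proof of Lemma 6.1.* We construct a probability density $\omega$ on $[1-h,1]$ and a bounded radial function $G$ with the following property: the image of $G\,dP$ under every map $x\mapsto\theta^Tx$ has density $\omega(|t|)$. We then set
$$\Psi_h=\mu\big(G-2^d1\{|x|\le1/2\}\big).$$
As $t$ decreases from $1$ to $-1$, the quantity $P(\Psi_h1_{H_{\theta,t}})$ rises from $0$ to $\mu$ on $[1-h,1]$. It falls back to $0$ on $[-1/2,1/2]$, rises to $\mu$ again on $[-1,-1+h]$, and is constant elsewhere. This proves (a). It remains to find $G$ and a measure $\nu_h$ satisfying (c) with $\mu G=\mathcal A\nu_h+O(\mu)$.

**Dimension three.** Take
$$\omega(t)=12h^{-4}(1-t)(t-1+h)^2\quad\text{on }[1-h,1],\qquad G(x)=-\frac{2\omega'(|x|)}{3|x|}.$$
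The image density is $\frac32\int_{|t|}^1G(r)\,r\,dr=\omega(|t|)$, as required. In this dimension,
$$\mathcal A\nu(x)=\frac1{2|x|}\int(|x|-t)_+\,\nu(dt).$$
We have $\omega'(1-h)=0$, the right second derivative of $\omega$ at $1-h$ is $24h^{-3}$, and $\omega'''=-72h^{-4}$ on $(1-h,1)$. Since $\mu=h^2$, Taylor's formula gives $\mu G=\mathcal A\nu_h$ with
$$\nu_h=-32h^{-1}\delta_{1-h}+96h^{-2}1_{(1-h,1)}(t)\,dt.$$
This measure satisfies (c).

**Dimension two.** Put $s=1-2(1-t)/h$ and
$$\omega_0(s)=(1+s)\sqrt{1-s^2}\quad\text{on }[-1,1],\qquad\omega(t)=\frac4{\pi h}\omega_0(s).$$
By Abel's inversion formula, the bounded radial function
$$G(x)=-\int_{|x|}^1\frac{\omega'(t)}{\sqrt{t^2-|x|^2}}\,dt,\qquad|x|<1,$$
extended by zero, has line integrals $\pi\omega(|t|)$. It therefore has the required image density.

Let $\mathsf Hf(t)=\pi^{-1}\,\mathrm{p.v.}\!\int f(u)(t-u)^{-1}du$ be the Hilbert transform. The Radon inversion formula (Natterer, 1986, Section II.2) says that a radial function with line integrals $R(t)$ equals $\frac12\int(\mathsf HR)'(\theta^Tx)\,d\theta$. It extends to $G$ by mollification, because $\omega'\in L_{3/2}$. Thus, after a change on a null set,
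$$G(x)=\pi\int F(\theta^Tx)\,d\theta,\qquad F(t)=(\mathsf H\omega)'(t)=\frac8{\pi h^2}F_0(s),\qquad F_0=(\mathsf H\omega_0)'.$$

On $(-1,1)$, the Hilbert transform of $\sqrt{1-s^2}$ is $s$, and that of $s\sqrt{1-s^2}$ is $s^2-1/2$. Hence
$$F_0(s)=1+2s\quad(-1<s<1),\qquad F_0(s)=-\frac1\pi\int_{-1}^1\frac{\omega_0(u)}{(u-s)^2}\,du\quad(s<-1).$$
Both expressions tend to $-1$ as $s\to-1$. Therefore $F_0$ is continuous on $(-\infty,1)$, decreasing up to $-1$, and increasing after that. As $s\to-\infty$, we have $F_0(s)=O(s^{-2})$ and $F_0'(s)=O(|s|^{-3})$.

Define $\nu_h=\pi\mu\,dF$ on $[1/2,1)$. Its positive and negative parts lie where (c) requires. Since $\mu=h^{3/2}$,
$$\int W\,d|\nu_h|\le8\int_{-\infty}^1\Big(\frac{1-s}2\vee1\Big)^{1/2}|F_0'(s)|\,ds<\infty,$$
and this bound does not depend on $h$. Finally, $F=O(1)$ on $(-\infty,1/2]$, so
$$\mu G(x)-\mathcal A\nu_h(x)=\pi\mu\int F\big(\theta^Tx\wedge\tfrac12\big)\,d\theta=O(\mu).\qquad∎$$
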